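\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\supp}{\textnormal{supp}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\Div}{\textnormal{div}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\Ham}{\mathsf{d}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\DI}[1]{\textnormal{\textbf{(DI)}}$_{#1}$}

\newtheorem{thm}{Theorem}
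\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hyp}{Hypotheses}

\title{Parametrisation of Differential Inclusions in Wasserstein Spaces: \\ the Threshold $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a differential inclusion in the space of probability measures can be rewritten as a well-posed control system. We consider the Cauchy-Lipschitz inclusions of Bonnet and Frankowska, for measures supported in a ball and convex velocity sets which are Lipschitz for the distance $W_p$. When $p \leq 2$, we build a parametrisation which leaves admissible velocities unchanged. Its solutions are unique and depend on the initial datum in an almost Lipschitz way for $W_2$, even after a Lipschitz external field is added. For every $p>2$ and in every dimension, this fails. We exhibit an inclusion for which each Carathéodory selection loses uniqueness under a suitable external field, smooth in space, and another for which each parametrisation leaving admissible velocities unchanged loses uniqueness for some control. We also show that Lipschitz parametrisations need not exist for any $p$, and apply the positive result to feedbacks in mean-field optimal control.
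\end{abstract}

{\footnotesize
\textbf{MSC2020 Subject Classification:} 28B20, 34A60, 34G25, 49J53, 49Q22, 54C65
}

\section{Introduction}

A large population of interacting agents is usually described by its distribution $\mu(t)$, a probability measure on $\R^d$ transported by a velocity field. There are two ways of modelling the action of a planner on such a population. The first is a \textit{control system}
\begin{equation}
\label{eq:IntroCS}
\partial_t \mu(t) + \Div \big( v(t,\mu(t),u(t)) \mu(t) \big) = 0, \qquad u(t) \in U,
\end{equation}
where the control set $U$ is fixed and each control determines one evolution. The second is a \textit{differential inclusion}
\begin{equation}
\label{eq:Inc}
\partial_t \mu(t) \in - \Div \big( V(t,\mu(t)) \mu(t) \big),
\end{equation}
where one only prescribes the set $V(t,\mu)$ of vector fields available in the state $\mu$. The second model is the natural one when the constraints on the planner depend on the population itself.

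Bonnet and Frankowska \cite{BF} introduced \eqref{eq:Inc} for sets $V(t,\mu)$ of Lipschitz fields which depend on $\mu$ in a Lipschitz way, for a Wasserstein distance $W_p$ with $p \in [1,+\infty)$. They obtained Filippov, relaxation and compactness theorems, extending the single-valued theory of \cite{PR}. Their framework now covers necessary optimality conditions \cite{BF-PMP}, measures with unbounded support \cite{BF-Cara} and viability \cite{BF-Viab,BDF}. We refer to \cite{CLOS,JMQ} for other formulations, in which the velocity is constrained point by point.

In $\R^n$, the two models are equivalent. The \textit{parametrisation theorem} (see \cite{Ornelas} and \cite[Chapter 9]{AF}) writes every Lipschitz multifunction with compact convex values as $F(x) = f(x,U)$, with $f$ Lipschitz. After a rescaling, this parametrisation is a \textit{saturation law}: the control is a requested velocity, and the request is granted whenever it is admissible. Since $f$ is Lipschitz, solutions are unique, and they remain so when a Lipschitz drift is added to the dynamics. The theorem is recalled in the introduction of \cite{BF}, and Section 4 of that article proves that Lipschitz systems of the form \eqref{eq:IntroCS} are inclusions. We have not found the converse in the literature.

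The classical proof does not apply, because the sets $V(t,\mu)$ have infinite dimension. That proof relies on the Steiner point, whose Lipschitz constant in $\R^n$ is of order $\sqrt{n}$ and which has no Lipschitz substitute in infinite dimension \cite{Lindenstrauss,PY,Vitale}. The selection theorems of \cite{FS,Shvartsman} allow for any Banach space, but require values of bounded dimension. Michael's theorem gives continuous selections, which do not guarantee uniqueness of solutions.

\bigskip

In this paper, we show that the answer depends on the exponent $p$, although the theorems of \cite{BF} hold for all of them. Our main result, Theorem \ref{thm:Main}, states that \emph{all convex inclusions in the class of \cite{BF} admit, on every ball, a saturation law with unique solutions if and only if $p \leq 2$}. The same threshold decides whether they all admit a Carathéodory selection whose solutions remain unique under Lipschitz external fields.

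For $p \leq 2$, Theorem \ref{thm:Param} provides a saturation law whose modulus of continuity from $W_2$ into $L^2(\mu)$ is of order $s \sqrt{\log(1/s)}$. This modulus satisfies Osgood's condition. We deduce in Theorem \ref{thm:WellPosed} that \eqref{eq:IntroCS} is well posed, has the same trajectories as \eqref{eq:Inc}, and has a flow which is H\"older continuous with every exponent below one. The norm of $L^2(\mu)$ cannot be replaced here by the uniform norm used in \cite{BF}. Indeed, Proposition \ref{prop:NoLip} gives a convex inclusion which is not a Lipschitz control system for any $p$, and shows that the critical H\"older exponent from $W_2$ into the uniform norm is $2/(d+2)$.

For $p>2$, Theorem \ref{thm:IllPosed} shows that uniqueness itself breaks down. We build one inclusion such that every Carathéodory selection, once perturbed by a suitable external field, has two solutions with the same initial datum. All the vector fields involved are smooth in space, and the initial measure has a bounded density. Remark \ref{rmk:Scope} says what this example leaves open.

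The positive result rests on a dimension-free selection estimate in Hilbert spaces. Its proof borrows from Ball's extension theorem \cite{Ball} the use of duality and of resolvents of reversible Markov chains, which we combine with a penalisation over all scales. The truncation which turns selections into parametrisations is classical \cite[Chapter 9]{AF}. So is the lifting of measures to a Hilbert space with symmetries, used for extension problems in \cite{CSS}. The counterexamples use an averaging argument on the discrete cube in the tradition of \cite{Enflo}, along with Hadamard matrices, which also appear in lower bounds for chasing convex bodies \cite{BKLLS}.

\bigskip

Section \ref{section:Prelim} collects notation and three results on multifunctions. In Section \ref{section:Param}, we state the main theorem and treat the case $p \leq 2$. Section \ref{section:Counter} contains the counterexamples, and Section \ref{section:Application} an application to optimal control. The selection estimate is proved in Appendix \ref{appendix:Selection}.


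\section{Preliminaries}
\label{section:Prelim}

\subsection{Optimal transport and continuity equations}

We refer to \cite{AGS} for the facts recalled here. We write $\Pcal_c(\R^d)$ for the compactly supported probability measures, $\mathcal{M}_1(\mu) := \int |x| \dd \mu(x)$ for the first moment, and
\begin{equation*}
W_p(\mu,\nu) := \min_{\gamma} \Big( \int |x-y|^p \dd \gamma(x,y) \Big)^{1/p},
\end{equation*}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. One has $W_p \leq W_q$ when $p \leq q$. If $K = B(0,R)$ is a closed ball, all these distances induce the same compact topology on $\Pcal(K)$. We denote by $\|\cdot\|_{\infty}$ the norm of $C^0(K,\R^d)$ and by $\Lcal_K$ the normalised Lebesgue measure on $K$, and we set
\begin{equation*}
\|g\|_{\mu} := \Big( \int_K |g|^2 \dd (\mu + \Lcal_K) \Big)^{1/2} \leq \sqrt{2} \, \|g\|_{\infty}.
\end{equation*}

Fix $T>0$. A \textit{Lipschitz field} on $K$ is a measurable map $w : [0,T] \to C^0(K,\R^d)$ such that $\|w(t)\|_{\infty} + \Lip(w(t))$ is integrable. We extend it to $\R^d$ by composition with the projection onto $K$. A continuous curve $\mu : [0,T] \to \Pcal(K)$ solves $\partial_t \mu + \Div(w \mu) = 0$ in the sense of distributions if and only if $\mu(t)$ is the image of $\mu(0)$ under the flow of $w$, see \cite[Section 8.1]{AGS}. Throughout, solutions are continuous curves of this kind.

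\subsection{Selections of convex-valued maps}

We denote by $d_H$ the Hausdorff distance and by $B(y,\rho)$ the closed balls of a normed space. Our first lemma is a version of the intersection lemma of \cite[Chapter 9]{AF}.

\begin{lem}[Truncation]
\label{lem:Trunc}
For a non-empty compact convex subset $A$ of a normed space and a point $y$, let $\Pi(y,A) := A \cap B(y,2 \, \dist(y,A))$. Then
\begin{equation*}
d_H \big( \Pi(y,A),\Pi(y',A') \big) \leq 10 \big( d_H(A,A') + |y-y'| \big).
\end{equation*}
\end{lem}

\begin{proof}
Let $\eta := d_H(A,A') + |y-y'|$, which we may assume positive, and $\rho := \dist(y',A')$. Given $z \in \Pi(y,A)$, choose $z' \in A'$ with $|z-z'| \leq d_H(A,A')$. As $\dist(y,A) \leq \rho + \eta$, we have $|z'-y'| \leq 2\rho + 3\eta$. Let $z'' \in A'$ satisfy $|z''-y'| = \rho$, and set $\theta := 3\eta/(\rho+3\eta)$. The point $(1-\theta)z' + \theta z''$ lies in $A' \cap B(y',2\rho)$, and its distance to $z$ is at most $\eta + \theta(3\rho+3\eta) \leq 10\eta$. The claim follows by symmetry.
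\end{proof}

We shall use the modulus
\begin{equation*}
\omega(s) := s \sqrt{1 + \log^+(1/s)}, \qquad \omega(0) := 0.
\end{equation*}
It is continuous and non-decreasing, while $\omega(s)/s \geq 1$ is non-increasing. In particular, $\omega(cs) \leq c \, \omega(s)$ for $c \geq 1$. The next estimate replaces the Steiner point, and is proved in Appendix \ref{appendix:Selection}.

\begin{prop}[A dimension-free selection estimate]
\label{prop:Selection}
Let $\Scal$ be a subset of diameter at most $1$ in a Hilbert space. Let $F$ map $\Scal$ to non-empty compact convex subsets of a Hilbert space $H$, with $d_H(F(x),F(y)) \leq |x-y|$. Then $F$ has a selection $f$ such that $|f(x)-f(y)| \leq 5 \, \omega(|x-y|)$ for all $x,y \in \Scal$.
\end{prop}

The last lemma is the building block of both counterexamples. For $\sigma,\sigma' \in \{-1,1\}^n$, let $\Ham(\sigma,\sigma')$ be the number of coordinates in which they differ. We call $(\sigma,\sigma')$ an \textit{edge of direction $i$} if $\sigma_i = -1$, $\sigma'_i = 1$ and $\Ham(\sigma,\sigma') = 1$.

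\begin{lem}[A multifunction on the discrete cube]
\label{lem:Cube}
Let $a>0$ and let $(Z_{\sigma})_{\sigma \in \{-1,1\}^n}$ be non-empty subsets of $(\Pcal_c(\R^d),W_p)$ such that $\dist(Z_{\sigma},Z_{\sigma'}) \geq a \, \Ham(\sigma,\sigma')/n$. Define
\begin{equation*}
G(\mu) := \Big\{ y \in [-a,a]^n ~\text{s.t.}~ \tfrac{1}{n} \langle \sigma,y \rangle \geq \tfrac{a}{2} - 4 \, \dist(\mu,Z_{\sigma}) ~\text{for every $\sigma$} \Big\}.
\end{equation*}
\begin{enumerate}
\item[\textnormal{(a)}] The map $G$ has non-empty compact convex values, and is $16$-Lipschitz when $\R^n$ carries the maximum norm. If $\mu \in Z_{\sigma}$ and $y \in G(\mu)$, then $\langle \sigma,y \rangle \geq na/2$.
\item[\textnormal{(b)}] If vectors $y^{\sigma} \in \R^n$ satisfy $\langle \sigma,y^{\sigma} \rangle \geq na/2$ for every $\sigma$, there is an edge $(\sigma,\sigma')$, of some direction $i$, such that $y^{\sigma'}_i - y^{\sigma}_i \geq a$.
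\end{enumerate}
\end{lem}

\begin{proof}
Given $\mu$, let $\sigma^*$ minimise $\dist(\mu,Z_{\sigma})$ and set $y^* := a \sigma^*$. For every $\sigma$, we have $a \, \Ham(\sigma,\sigma^*)/n \leq 2 \, \dist(\mu,Z_{\sigma})$, so that
\begin{equation*}
\tfrac{1}{n} \langle \sigma,y^* \rangle = a - \tfrac{2a}{n} \Ham(\sigma,\sigma^*) \geq a - 4 \, \dist(\mu,Z_{\sigma}).
\end{equation*}
Thus $y^*$ satisfies the inequalities defining $G(\mu)$ with a margin $a/2$. A point $y \in G(\nu)$ violates them by at most $4 W_p(\mu,\nu)$. Hence $(1-\theta)y + \theta y^* \in G(\mu)$ for $\theta := \min\{1, 8W_p(\mu,\nu)/a\}$, and this point is within $2a\theta \leq 16 W_p(\mu,\nu)$ of $y$. The rest of (a) is immediate.

For (b), averaging the assumption over $\sigma$ yields an index $i$ for which the mean of $\sigma_i y_i^{\sigma}$ is at least $a/2$. This mean is half the mean of $y_i^{\sigma'} - y_i^{\sigma}$ over the edges of direction $i$.
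\end{proof}


\section{Parametrisation of Differential Inclusions in Wasserstein Spaces}
\label{section:Param}

\subsection{Definitions and main result}

Let $V : [0,T] \times \Pcal_c(\R^d) \rightrightarrows C^0(\R^d,\R^d)$, and let $V_K(t,\mu)$ be the set of restrictions to $K$ of the elements of $V(t,\mu)$. Our assumptions are those of \cite[Section 3.1]{BF}, together with convexity.

\begin{hyp}[\DI{p}]
There is $m \in L^1([0,T],\R_+)$, and for each ball $K = B(0,R)$ there are $l_K,L_K \in L^1([0,T],\R_+)$, such that $(i)$ holds and $(ii)$--$(iv)$ hold for almost every $t$.
\begin{enumerate}
\item[$(i)$] For each $\mu$, the map $t \mapsto V_K(t,\mu)$ is measurable, with non-empty closed convex values in $C^0(K,\R^d)$.
\item[$(ii)$] $|v(x)| \leq m(t)(1+|x|+\mathcal{M}_1(\mu))$ for all $\mu \in \Pcal_c(\R^d)$, $v \in V(t,\mu)$ and $x \in \R^d$.
\item[$(iii)$] $\Lip(v) \leq l_K(t)$ for all $\mu \in \Pcal(K)$ and $v \in V_K(t,\mu)$.
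\item[$(iv)$] $d_H(V_K(t,\mu),V_K(t,\nu)) \leq L_K(t) W_p(\mu,\nu)$ in the uniform norm, for all $\mu,\nu \in \Pcal(K)$.
\end{enumerate}
\end{hyp}

A curve $\mu : [0,T] \to \Pcal(K)$ \textit{solves} \eqref{eq:Inc} if it solves the continuity equation driven by a measurable selection $\vb(t) \in V_K(t,\mu(t))$. If $\mu(0) \in \Pcal(B(0,r))$, then $(ii)$ and Gr\"onwall's lemma give
\begin{equation}
\label{eq:Radius}
\supp(\mu(t)) \subset B(0,R_r(t)), \qquad R_r(t) := \big( r + \tfrac12 \big) \exp \Big( 2 \int_0^t m(s) \dd s \Big) - \tfrac12 .
\end{equation}
As in \cite{BF}, we may therefore work in a fixed ball $K = B(0,R)$. We set
\begin{equation*}
\kappa(t) := 1 + (1+2R)m(t) + l_K(t) + L_K(t), \qquad U := \Big\{ u \in C^0(K,\R^d) ~\text{s.t.}~ \|u\|_{\infty} \leq 1,~ \Lip(u) \leq 1 \Big\}.
\end{equation*}
The set $U$ is compact and convex, and $V_K(t,\mu) \subset \kappa(t) U$ for $\mu \in \Pcal(K)$. A \textit{control} is a measurable map $u : [0,T] \to U$. A map is \textit{Carathéodory} if it is measurable in $t$ and, for almost every $t$, continuous in its other arguments.

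\begin{Def}[Saturation laws]
A \textnormal{saturation law} for $V$ on $K$ is a Carathéodory map $v : [0,T] \times \Pcal(K) \times U \to C^0(K,\R^d)$ such that, for almost every $t$ and all $(\mu,u)$,
\begin{equation*}
v(t,\mu,u) \in V_K(t,\mu), \qquad \text{and} \qquad v(t,\mu,u) = \kappa(t) u ~~\text{whenever}~~ \kappa(t) u \in V_K(t,\mu).
\end{equation*}
In particular, $v(t,\mu,U) = V_K(t,\mu)$.
\end{Def}

\begin{Def}[Robust uniqueness]
A Carathéodory selection $v(t,\mu) \in V_K(t,\mu)$ has \textnormal{robust uniqueness} if, for every Lipschitz field $w$ on $K$, the equation
\begin{equation}
\label{eq:Forced}
\partial_t \mu(t) + \Div \Big( \big( v(t,\mu(t)) + w(t) \big) \mu(t) \Big) = 0
\end{equation}
has at most one solution in $\Pcal(K)$ from each initial datum.
\end{Def}

\begin{thm}[The threshold $p=2$]
\label{thm:Main}
Let $d \geq 1$, $T>0$ and $p \in [1,+\infty)$. The following are equivalent.
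\begin{enumerate}
\item[\textnormal{(a)}] $p \leq 2$.
\item[\textnormal{(b)}] Every $V$ satisfying \DI{p} admits, on every ball $K$, a saturation law such that \eqref{eq:IntroCS} has at most one solution in $\Pcal(K)$ for each control and each initial datum.
\item[\textnormal{(c)}] Every $V$ satisfying \DI{p} admits, on every ball $K$, a Carathéodory selection with robust uniqueness.
\end{enumerate}
\end{thm}

Theorems \ref{thm:Param} and \ref{thm:WellPosed} show that (a) implies (b) and, by taking a constant control, that it implies (c). Both converses follow from Theorem \ref{thm:IllPosed}.

\subsection{Parametrisation Theorem}

\begin{thm}
\label{thm:Param}
Let $V$ satisfy \DI{p} with $p \in [1,2]$, and let $K = B(0,R)$. There is a saturation law $v$ for $V$ on $K$ such that, for almost every $t$, all $\mu,\nu \in \Pcal(K)$ and all $u,u' \in U$,
\begin{align}
\| v(t,\mu,u) - v(t,\nu,u') \|_{\mu} & \leq C_R \, \kappa(t) \, \omega \big( W_2(\mu,\nu) + \|u-u'\|_{\infty} \big), \label{eq:Modulus} \\
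\| v(t,\mu,u) - \kappa(t) u \|_{\mu} & \leq 3 \, \dist \big( \kappa(t) u, V_K(t,\mu) \big). \label{eq:Calm}
\end{align}
The distance in \eqref{eq:Calm} is taken in the uniform norm, and $C_R$ depends only on $R$. Moreover,
\begin{equation}
\label{eq:Uniform}
\| v(t,\mu,u) - v(t,\nu,u') \|_{\infty} \leq C_{R,d} \, \kappa(t) \, \omega \big( W_2(\mu,\nu) + \|u-u'\|_{\infty} \big)^{2/(d+2)}.
\end{equation}
\end{thm}

The proof has three steps. In Step 1, we freeze the time and treat empirical measures with $N$ atoms, with constants independent of $N$. We let $N \to +\infty$ in Step 2, and obtain measurability in time in Step 3.

\begin{proof}[Proof (of Theorem \ref{thm:Param})]
Fix a time $t$ at which $(ii)$--$(iv)$ hold, and set $V_t(\mu) := V_K(t,\mu)/\kappa(t)$. These are compact convex subsets of $U$. Since $p \leq 2$, we have
\begin{equation}
\label{eq:VtLip}
d_H(V_t(\mu),V_t(\nu)) \leq W_p(\mu,\nu) \leq W_2(\mu,\nu).
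\end{equation}
We look for a map $f : \Pcal(K) \times U \to U$ satisfying
\begin{gather}
\| f(\mu,u) - f(\nu,u') \|_{\mu} \leq C_R \, \omega \big( W_2(\mu,\nu) + \|u-u'\|_{\infty} \big), \label{eq:f1} \\
f(\mu,u) \in V_t(\mu) \qquad \text{and} \qquad \| f(\mu,u) - u \|_{\mu} \leq 3 \, \dist(u,V_t(\mu)). \label{eq:f2}
\end{gather}

\paragraph*{Step 1: Empirical measures.}
Endow $(\R^d)^N$ with the norm $|\xb|_N^2 := \frac1N \sum_i |x_i|^2$, and consider the Hilbert space $H := (\R^d)^N \times L^2(K,\R^d;\Lcal_K)$. For $\xb \in K^N$, let $\mu_{\xb} := \frac1N \sum_i \delta_{x_i}$ and define the injective linear map
\begin{equation*}
I_{\xb} : g \in C^0(K,\R^d) \mapsto \big( (g(x_i))_{1 \leq i \leq N}, g \big) \in H.
\end{equation*}
Then $|I_{\xb} g| = \|g\|_{\mu_{\xb}}$, and for $u,u' \in U$,
\begin{equation}
\label{eq:ILip}
| I_{\xb} u - I_{\yb} u' | \leq |\xb - \yb|_N + \sqrt{2} \, \|u-u'\|_{\infty}.
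\end{equation}
Together with \eqref{eq:VtLip} and $W_2(\mu_{\xb},\mu_{\yb}) \leq |\xb-\yb|_N$, this gives $d_H(I_{\xb}V_t(\mu_{\xb}),I_{\yb}V_t(\mu_{\yb})) \leq 3 |\xb-\yb|_N$.

The set $\Scal := \{ (\xb,I_{\xb}u) ~\text{s.t.}~ \xb \in K^N,\, u \in U \}$ has diameter at most $D := 2R+3$ in the Hilbert space $(\R^d)^N \times H$. By Lemma \ref{lem:Trunc}, the multifunction
\begin{equation*}
F(\xb,I_{\xb}u) := \Pi \big( I_{\xb}u, I_{\xb}V_t(\mu_{\xb}) \big)
\end{equation*}
is $40$-Lipschitz on $\Scal$. Its values are non-empty, compact and convex. After rescaling, Proposition \ref{prop:Selection} provides a selection $g$ of $F$ with
\begin{equation}
\label{eq:gMod}
|g(z) - g(z')| \leq 200 D \, \omega(|z-z'|).
\end{equation}

The permutations $\pi$ of $\{1,\dots,N\}$ act by linear isometries on $(\R^d)^N$, and on $H$ through its first factor. They preserve $\Scal$, and $F(\pi z) = \pi F(z)$. By convexity, $z \mapsto \frac{1}{N!} \sum_{\pi} \pi^{-1} g(\pi z)$ is again a selection satisfying \eqref{eq:gMod}. We may thus assume that $g(\pi z) = \pi g(z)$. The second component of $g$ is then invariant under permutations, so that
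\begin{equation*}
g(\xb,I_{\xb}u) = I_{\xb} f_N(\mu_{\xb},u),
\end{equation*}
for an element $f_N(\mu_{\xb},u) \in V_t(\mu_{\xb})$ which depends on $\xb$ only through $\mu_{\xb}$.

By the definition of $\Pi$ and since $2\sqrt2 \leq 3$, the map $f_N$ satisfies \eqref{eq:f2}. Two empirical measures $\mu,\nu$ with $N$ atoms can be written $\mu_{\xb},\mu_{\yb}$ with $|\xb-\yb|_N = W_2(\mu,\nu)$, by Birkhoff's theorem. Put $s := W_2(\mu,\nu) + \|u-u'\|_{\infty}$. By \eqref{eq:ILip}, the points $z := (\xb,I_{\xb}u)$ and $z' := (\yb,I_{\yb}u')$ satisfy $|z-z'| \leq 2s$, and
\begin{equation*}
\| f_N(\mu,u) - f_N(\nu,u') \|_{\mu} \leq |g(z)-g(z')| + |\xb-\yb|_N \leq (400D+1) \, \omega(s).
\end{equation*}
This is \eqref{eq:f1} for such measures, with $C_R := 400D+1$.

\paragraph*{Step 2: Passage to the limit.}
For each $\mu \in \Pcal(K)$, choose empirical measures $\mu_N \in \Pcal(K)$ with $N$ atoms converging to $\mu$. By Tychonoff's theorem, the sequence of maps $(\mu,u) \mapsto f_N(\mu_N,u) \in U$ has a subnet converging pointwise to some map $f$. The function $(g,\mu) \mapsto \|g\|_{\mu}$ is continuous on $C^0(K,\R^d) \times \Pcal(K)$, and so is $(g,\mu) \mapsto \dist(g,V_t(\mu))$ by \eqref{eq:VtLip}. Hence $f$ satisfies \eqref{eq:f1} and \eqref{eq:f2}.

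\paragraph*{Step 3: Continuity and measurability.}
Let $g \in 2U$, and let $x_0 \in K$ satisfy $|g(x_0)| = \|g\|_{\infty} =: s \leq 2$. Then $|g| \geq s/2$ on $K \cap B(x_0,s/4)$, and the $\Lcal_K$-measure of this set is at least $c s^d$, where $c>0$ depends on $R$ and $d$. Therefore
\begin{equation}
\label{eq:Interp}
\|g\|_{\infty}^{d+2} \leq \tfrac{4}{c} \, \|g\|_{\mu}^2 \qquad \text{for every $\mu \in \Pcal(K)$}.
\end{equation}
By the Ascoli-Arzel\`a theorem, the set $\mathcal{F}$ of all maps $f : \Pcal(K) \times U \to U$ satisfying \eqref{eq:f1} is thus a compact metric space for the uniform distance. For $f \in \mathcal{F}$, define
\begin{equation*}
\Theta(t,f) := \sup_{(\mu,u)} \Big[ \dist \big( f(\mu,u),V_t(\mu) \big) + \big( \|f(\mu,u)-u\|_{\mu} - 3 \, \dist(u,V_t(\mu)) \big)_+ \Big].
\end{equation*}
The supremum can be restricted to a countable dense set, so $\Theta$ is measurable in $t$ by $(i)$. It is Lipschitz in $f$, and $\Theta(t,\cdot)$ has a zero for almost every $t$ by Step 2. The measurable selection theorem for zero sets of Carathéodory maps \cite[Theorem 8.2.9]{AF} yields a measurable map $t \mapsto f_t \in \mathcal{F}$ with $\Theta(t,f_t) = 0$ almost everywhere.

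Set $v(t,\mu,u) := \kappa(t) f_t(\mu,u)$. This map satisfies \eqref{eq:Modulus} and \eqref{eq:Calm}, and \eqref{eq:Uniform} follows from \eqref{eq:Interp}. It is a saturation law by \eqref{eq:Calm}, since $\|\cdot\|_{\mu}$ is a norm on $C^0(K,\R^d)$.
\end{proof}

\subsection{Well-posedness of the control system}

\begin{thm}
\label{thm:WellPosed}
Let $V$, $K = B(0,R)$ and $v$ be as in Theorem \ref{thm:Param}.
\begin{enumerate}
\item[\textnormal{(a)}] Let $u(\cdot)$ be a control and $w$ a Lipschitz field on $K$. If $\mu(\cdot),\nu(\cdot)$ solve \eqref{eq:Forced} in $\Pcal(K)$ for the selection $(t,\mu) \mapsto v(t,\mu,u(t))$, and if $\delta := W_2(\mu(0),\nu(0))$, then
\begin{equation}
\label{eq:Stability}
\sup_{t \in [0,T]} W_2(\mu(t),\nu(t)) \leq \delta \exp \Big( \Lambda \sqrt{1+\log^+(1/\delta)} \Big).
\end{equation}
Here $\Lambda := \int_0^T \big( (C_R+1)\kappa(t) + \Lip(w(t)) \big) \dd t$, and the right-hand side is $0$ when $\delta = 0$.
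\item[\textnormal{(b)}] Let $\mu^0 \in \Pcal(B(0,r))$ with $R_r(T) \leq R$. For every control, \eqref{eq:IntroCS} has exactly one solution starting from $\mu^0$. The curves obtained in this way are exactly the solutions of \eqref{eq:Inc} starting from $\mu^0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $X_t$ and $Y_t$ be the flows of the Lipschitz fields driving $\mu(\cdot)$ and $\nu(\cdot)$. Take an optimal coupling $\gamma$ of the initial data and set
\begin{equation*}
e(t) := \Big( \int |X_t(x) - Y_t(y)|^2 \dd \gamma(x,y) \Big)^{1/2} \geq W_2(\mu(t),\nu(t)).
\end{equation*}
We first compare the two fields at $X_s(x)$, using \eqref{eq:Modulus}, and then use the Lipschitz continuity of the second field. This gives
\begin{equation*}
e(t) \leq \delta + \int_0^t \Big( C_R \kappa(s) \, \omega(e(s)) + \big( \kappa(s) + \Lip(w(s)) \big) e(s) \Big) \dd s \leq \delta + \int_0^t \vartheta(s) \, \omega(e(s)) \dd s,
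\end{equation*}
where $\vartheta := (C_R+1)\kappa + \Lip(w)$. For $\delta' > \delta$, the function $E(t) := \delta' + \int_0^t \vartheta \, \omega(e) \dd s$ dominates both $e(t)$ and $\delta'$. Hence $E' \leq \vartheta \, \omega(E) \leq \vartheta E \, \omega(\delta')/\delta'$, and $E(T) \leq \delta' \exp(\Lambda \, \omega(\delta')/\delta')$. Letting $\delta'$ decrease to $\delta$ proves \eqref{eq:Stability}.

(b) Let $\mathcal{C}$ be the set of curves $\nu(\cdot)$ such that $\supp(\nu(t)) \subset B(0,R_r(t))$ and $W_1(\nu(s),\nu(t)) \leq R_r(t) - R_r(s)$ for $s \leq t$. It is convex, and compact for uniform convergence in $W_1$, a distance induced by a norm on signed measures. To $\nu(\cdot) \in \mathcal{C}$, associate the image of $\mu^0$ under the flow of $v(t,\nu(t),u(t))$. This curve belongs to $\mathcal{C}$, by $(ii)$ and the identity $R_r' = m(1+2R_r)$. It depends continuously on $\nu(\cdot)$, by \eqref{eq:Uniform} and Gr\"onwall's lemma. Schauder's theorem gives a solution of \eqref{eq:IntroCS}, which is unique by (a) and solves \eqref{eq:Inc}.

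Conversely, let $\mu(\cdot)$ solve \eqref{eq:Inc} with the selection $\vb(\cdot)$. It stays in $\Pcal(K)$ by \eqref{eq:Radius}. Then $u(t) := \vb(t)/\kappa(t)$ is a control, and $v(t,\mu(t),u(t)) = \vb(t)$ almost everywhere.
\end{proof}


\section{Counterexamples}
\label{section:Counter}

\subsection{An inclusion which is not a Lipschitz control system}

The control systems of \cite[Section 4]{BF} are Lipschitz in $\mu$ for the uniform norm. Each constant control in such a system gives a single-valued map satisfying \DI{p}. By part (b) of the next proposition, these systems do not exhaust the convex inclusions, even if only trajectories are compared. Part (a) with $p=2$ shows that the exponent in \eqref{eq:Uniform} cannot be increased.

\begin{prop}
\label{prop:NoLip}
Let $K := B(0,1)$. There is a time-independent map $V$ satisfying \DI{1}, and hence \DI{p} for all $p$, with the following properties for every $p \in [1,+\infty)$.
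\begin{enumerate}
\item[\textnormal{(a)}] No selection of $V_K$ is H\"older continuous from $(\Pcal(K),W_p)$ into $C^0(K,\R^d)$ with an exponent larger than $p/(p+d)$.
\item[\textnormal{(b)}] Every single-valued map $v(t,\mu)$ satisfying \DI{p} has a trajectory which starts in $\Pcal(K)$ and does not solve \eqref{eq:Inc}.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\varepsilon_k \to 0$, integers $n_k$ with $\log n_k / \log(1/\varepsilon_k) \to d$, and points $b_{k,i},b'_{k,i}$ with $1 \leq i \leq n_k$, such that all the balls $B(b_{k,i},3\varepsilon_k)$ and $B(b'_{k,i},3\varepsilon_k)$ are disjoint and contained in $K$. For instance, take $\varepsilon_k$ of order $2^{-k^2}$ and pack the $k$-th family into a cube of side of order $2^{-k}$. Let $e_1$ be the first basis vector. For $\sigma \in \{-1,1\}^{n_k}$, let $Z_{k,\sigma}$ be the set of measures
\begin{equation*}
\frac{1}{2n_k} \sum_{i=1}^{n_k} \big( \delta_{b'_{k,i} + \sigma_i \varepsilon_k e_1} + \delta_{x_i} \big), \qquad x_i \in B(b_{k,i},\varepsilon_k),
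\end{equation*}
and let $\mu_{k,\sigma}$ be the one with $x_i = b_{k,i}$ for all $i$. To pass from $Z_{k,\sigma}$ to $Z_{k,\sigma'}$, a mass $\Ham(\sigma,\sigma')/(2n_k)$ has to travel a distance at least $2\varepsilon_k$. Lemma \ref{lem:Cube} therefore applies for $W_1$ with $a = \varepsilon_k$, and gives a multifunction $G_k$. We define
\begin{equation*}
V(\mu) := \bigg\{ x \mapsto \sum_{k,i} y_{k,i} \min \Big\{ 1, \Big( 2 - \frac{|x-b_{k,i}|}{\varepsilon_k} \Big)_+ \Big\} \, e_1 ~~\text{s.t.}~~ y_k \in G_k(\mu) ~\text{for all $k$} \bigg\}.
\end{equation*}
The summands have disjoint supports. Thus $V(\mu)$ is a compact convex set of uniformly bounded $1$-Lipschitz fields, and $V$ is $16$-Lipschitz for $W_1$.

For any selection $v$ and any $k$, Lemma \ref{lem:Cube} gives an edge such that $\|v(\mu_{k,\sigma}) - v(\mu_{k,\sigma'})\|_{\infty} \geq \varepsilon_k$. Since $W_p(\mu_{k,\sigma},\mu_{k,\sigma'}) \leq 2\varepsilon_k n_k^{-1/p} = \varepsilon_k^{1+d/p+o(1)}$, this proves (a).

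Now let $v$ be as in (b), and suppose that its trajectories from all the $\mu_{k,\sigma}$ solve \eqref{eq:Inc}. Along them, the atoms near the points $b'_{k,i}$ are at rest and the others have speed at most $\varepsilon_k$. The trajectory from $\mu_{k,\sigma}$ thus stays in $Z_{k,\sigma}$ until $t_0 := \min\{1,T\}$. We apply Lemma \ref{lem:Cube}-(b) to the mean velocities over $[0,t_0]$. It gives an edge $(\sigma,\sigma')$ such that the two positions at time $t_0$ of the atom starting from $b_{k,i}$ differ by at least $t_0 \varepsilon_k$.

On the other hand, Gr\"onwall's lemma and $(iii)$--$(iv)$ for $v$ bound the $W_p$-distance between these two trajectories by $C \varepsilon_k n_k^{-1/p}$, with $C$ independent of $k$. By $(iv)$, their driving fields differ by at most $C L_K(t) \varepsilon_k n_k^{-1/p}$ in the uniform norm. Two characteristics with the same starting point then remain within $C' \varepsilon_k n_k^{-1/p}$ of each other, which is a contradiction for large $k$.
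\end{proof}

\subsection{Loss of uniqueness for $p>2$}

\begin{thm}
\label{thm:IllPosed}
Let $d \geq 1$, $T>0$, $p \in (2,+\infty)$, and let $K$ be a ball containing $[0,1]^d$. There exist $\mu^0 \in \Pcal(K)$ with bounded density, a set $\Wcal$ of vector fields bounded in $C^q(\R^d,\R^d)$ for every integer $q$, and two maps $V,V'$ satisfying \DI{p} with values contained in $\Wcal$, such that the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] For every Carathéodory selection $v$ of $V_K$, there is a measurable map $w : [0,T] \to \Wcal$ such that \eqref{eq:Forced} has two solutions from $\mu^0$ which differ at arbitrarily small times. Moreover, $w(t) \to 0$ in every $C^q$ as $t \to 0$.
\item[\textnormal{(b)}] For every saturation law of $V'$ on $K$, there is a control for which \eqref{eq:IntroCS} has two distinct solutions from $\mu^0$.
\end{enumerate}
\end{thm}

The idea is to amplify the difference between two solutions in infinitely many stages, which accumulate at $t=0$. Each stage first spreads the difference over $n$ groups of agents, along a column of a Hadamard matrix. Lemma \ref{lem:Cube} then forces the selection to concentrate it on one group, where it is larger by a factor of order $\sqrt{n}$. In the distance $W_p$, the gain is of order $n^{1/2-1/p}$. The external field moves both solutions together and never changes their difference. It only brings them to a place where the given selection amplifies.

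We define the configurations in Step 1 and the multifunctions in Step 2. Step 3 describes one stage, and Step 4 chains the stages.

\begin{proof}[Proof (of Theorem \ref{thm:IllPosed})]
By rescaling time, we may take $T=1$. Fix an integer $b$ with $b(\frac12-\frac1p) \geq 13$, and set
\begin{equation*}
n_k := 2^{bk}, \quad \tau_k := 2^{-k-2}, \quad \delta_k := c \, 2^{-k^2}, \quad a_k := \tau_k^2 \delta_k \sqrt{n_k}, \quad \rho_k := \frac{2 n_k^2 \delta_k}{\tau_k}.
\end{equation*}
We choose $c>0$ so small that $\rho_k \leq \tau_k/(8n_k)$ for all $k \geq 1$. The choice of $b$ ensures that, for $k \geq 1$,
\begin{equation}
\label{eq:Gain}
\Big( \frac{\tau_k}{n_k} \Big)^{1/p} \tau_k a_k \,\geq\, \tau_k^4 \, n_k^{1/2-1/p} \delta_k \,\geq\, 2^{9k-8} \delta_k \,\geq\, \delta_{k-1}.
\end{equation}
This is the only place where $p>2$ is needed.

\paragraph*{Step 1: Configurations.}
Let $\Acal$ be the disjoint union of $\{0\}$ and of sets $X_k,Y_k$ with $n_k$ elements each, for $k \geq 1$. We call $X_k \cup Y_k$ the \textit{block} $k$. Put $\ell_0 := 1/2$, and $\ell_{\alpha} := \tau_k/n_k$ for $\alpha$ in block $k$. These numbers sum to one, so there are disjoint open intervals in $[0,1]$ with lengths $\ell_{\alpha}$. We denote their centres by $c_{\alpha}$. Vectors indexed by a subset of $\Acal$ are extended by zero, and $\mathbf{1}_{\alpha}$ is the coordinate vector of index $\alpha$.

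Let $\Zcal := \{ z \in \R^{\Acal} ~\text{s.t.}~ |z_{\alpha}| \leq \ell_{\alpha}/8 \text{ for all } \alpha \}$. For $z \in \Zcal$, let $\mu[z]$ be the probability measure with density $4$ on the union of the slabs
\begin{equation*}
\big[ c_{\alpha} + z_{\alpha} - \tfrac{\ell_{\alpha}}{8}, \, c_{\alpha} + z_{\alpha} + \tfrac{\ell_{\alpha}}{8} \big] \times [0,1]^{d-1}, \qquad \alpha \in \Acal.
\end{equation*}
We set $\mu^0 := \mu[0]$. For $z,z' \in \Zcal$, we have
\begin{equation}
\label{eq:Isometry}
W_p(\mu[z],\mu[z']) = \|z-z'\|_p := \Big( \sum_{\alpha} \ell_{\alpha} |z_{\alpha} - z'_{\alpha}|^p \Big)^{1/p}.
\end{equation}
Indeed, translating each slab gives a coupling with this cost. Its projection on the first axis has the same cost and is monotone, hence optimal.

Fix a smooth function $\phi : \R \to [0,1]$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For $y \in \R^{\Acal}$, let
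\begin{equation*}
\xi[y](x) := \sum_{\alpha} y_{\alpha} \, \phi \Big( \frac{x_1-c_{\alpha}}{\ell_{\alpha}} \Big) e_1.
\end{equation*}
Let $\Wcal$ be the set of fields $\xi[y]$ with $|y_0| \leq 1$ and $|y_{\alpha}| \leq \rho_k$ on each block $k$. The summands have disjoint supports, and $\rho_k (n_k/\tau_k)^q \to 0$ for every $q$. Hence $\Wcal$ is convex, compact in the uniform norm and bounded in every $C^q$. The field $\xi[y]$ equals $y_{\alpha} e_1$ on the slab of index $\alpha$. Consequently, if $z(\cdot)$ is a curve in $\Zcal$ with Lipschitz coordinates and $\xi[\dot z(t)] \in \Wcal$, then $\mu[z(t)]$ solves the continuity equation driven by $\xi[\dot z(t)]$.

\paragraph*{Step 2: The multifunctions.}
We call $[2^{-k},2^{-k+1})$ the \textit{stage} $k$, and divide it into four consecutive \textit{phases} of length $\tau_k$. Stages with larger indices come first. As $n_k$ is a power of two, there are pairwise orthogonal vectors $h_{k,1},\dots,h_{k,n_k} \in \{-1,1\}^{X_k}$. All distances below are taken for $W_p$.

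\smallskip
\textit{Phases 1 and 3.} We set $V(t,\mu) := \{0\}$ and $V'(t,\mu) := \Wcal$.

\smallskip
\textit{Phase 2.} For $1 \leq i \leq n_k$, let $E_{k,i}$ be the set of measures $\mu[z]$ with $z_0 = 4i\delta_k$ and $z_{\alpha} = 0$ outside $\{0\} \cup X_k$. We set $V(t,\mu) = V'(t,\mu) := \{ \xi[H_k(\mu)] \}$, where
\begin{equation*}
H_k(\mu) := \sum_{i=1}^{n_k} \big( \delta_k - \dist(\mu,E_{k,i}) \big)_+ \, h_{k,i}.
\end{equation*}
By \eqref{eq:Isometry}, the sets $E_{k,i}$ are at mutual distance at least $2\delta_k$. At most one term of the sum is thus non-zero, and $H_k$ is $2$-Lipschitz for the maximum norm.

\smallskip
\textit{Phase 4.} For $\sigma \in \{-1,1\}^{n_k}$, let $Z_{k,\sigma}$ be the set of measures $\mu[z]$ such that the restriction of $z$ to $X_k$ is $\tau_k \delta_k \sum_{i : \sigma_i = 1} h_{k,i}$. Since $\|\cdot\|_p \geq \|\cdot\|_2$, orthogonality gives
\begin{equation*}
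\dist(Z_{k,\sigma},Z_{k,\sigma'}) \geq \tau_k \delta_k \Big( \frac{\tau_k}{n_k} \, n_k \, \Ham(\sigma,\sigma') \Big)^{1/2} \geq \frac{a_k}{n_k} \, \Ham(\sigma,\sigma').
\end{equation*}
Let $G_k$ be given by Lemma \ref{lem:Cube} with $a = a_k$, and identify $\R^{n_k}$ with $\R^{Y_k}$. We set $V(t,\mu) = V'(t,\mu) := \{ \xi[y] ~\text{s.t.}~ y \in G_k(\mu) \}$.

\smallskip
The sets $E_{k,i}$ and $Z_{k,\sigma}$ are non-empty by the choice of $c$. The values of $V$ and $V'$ are non-empty compact convex subsets of $\Wcal$, because $\delta_k,a_k \leq \rho_k$. Both maps are constant in $t$ on each phase and $16$-Lipschitz in $\mu$, so they satisfy \DI{p}.

\paragraph*{Step 3: Amplification over one stage.}
Let $v$ be a Carathéodory selection of $V_K$. For $z \in \Zcal$, we have $v(t,\mu[z]) = \xi[f(t,z)]$ on $K$, where $f_{\alpha}(t,z) := \langle v(t,\mu[z])(c_{\alpha}e_1),e_1 \rangle$ is bounded, measurable in $t$ and continuous in $z$ for $\|\cdot\|_p$. We study the system
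\begin{equation}
\label{eq:ODE}
\dot z(t) = f(t,z(t)) + y(t).
\end{equation}
Call a pair $(z,z')$ \textit{$k$-separated} if both vectors are supported in finitely many blocks $j>k$, and if
\begin{equation*}
\|z'-z\|_p \geq \delta_k, \qquad \text{with} \qquad |z_{\alpha}|,|z'_{\alpha}| \leq n_j^2 \delta_j \quad \text{and} \quad |z'_{\alpha} - z_{\alpha}| \leq n_j \delta_j \quad \text{on each block $j$}.
\end{equation*}

\noindent\textbf{Claim.} \emph{Given $k \geq 1$ and a $k$-separated pair, there are a forcing $y(\cdot)$ on stage $k$ and two solutions of \eqref{eq:ODE} in $\Zcal$ leading from this pair to a $(k-1)$-separated pair. The forcing vanishes in phases 2 and 4, and satisfies}
\begin{equation}
\label{eq:ForcingBounds}
|y_0| \leq \rho_k, \qquad |y_{\alpha}| \leq \rho_j ~~\text{on blocks $j \geq k$}, \qquad y_{\alpha} = 0 ~~\text{on blocks $j<k$}.
\end{equation}

We begin by examining phase 4, which tells us what to do in the first three phases. Let $\Delta := z'-z$, and define
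\begin{equation*}
\Delta^i := \Delta + \tau_k \delta_k h_{k,i}, \qquad z^{\sigma} := \sum_{i : \sigma_i = 1} \Delta^i \qquad \text{for $\sigma \in \{-1,1\}^{n_k}$}.
\end{equation*}
The coordinates of $z^{\sigma}$ are bounded by $n_j^2 \delta_j$ on each block $j \geq k$. They vanish on $Y_k$, on the blocks $j<k$ and at the index $0$. In particular, $z^{\sigma} \in \Zcal$ and $\mu[z^{\sigma}] \in Z_{k,\sigma}$.

In phase 4 and with $y=0$, the system \eqref{eq:ODE} moves only the finitely many coordinates in $Y_k$, with speed at most $a_k$. By Carathéodory's existence theorem, it has a solution in $\Zcal$ on the whole phase starting from $z^{\sigma}$. We fix one for each $\sigma$. The corresponding measure stays in $Z_{k,\sigma}$, so that the mean velocity $\bar y^{\sigma} \in \R^{Y_k}$ satisfies $\langle \sigma,\bar y^{\sigma} \rangle \geq n_k a_k/2$. By Lemma \ref{lem:Cube}-(b), there is an edge $(\sigma,\sigma')$ of some direction $i$ such that
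\begin{equation}
\label{eq:Edge}
\bar y^{\sigma'}_i - \bar y^{\sigma}_i \geq a_k.
\end{equation}
Note that $z^{\sigma'} - z^{\sigma} = \Delta^i$. With this edge fixed, the stage runs as follows.
\begin{enumerate}
\item In phase 1, where $f=0$, a constant forcing translates $(z,z')$ to $(4i\delta_k \mathbf{1}_0 - \Delta, \, 4i\delta_k \mathbf{1}_0)$.
\item In phase 2, the second point moves with velocity $\delta_k h_{k,i}$, and its measure stays in $E_{k,i}$. The first point is at rest. Indeed, $\Delta$ is supported in blocks $j>k$, so its measure is at distance at least $\|\Delta\|_p \geq \delta_k$ from all the sets $E_{k,1},\dots,E_{k,n_k}$. The difference becomes $\Delta^i$.
\item In phase 3, a constant forcing translates the pair to $(z^{\sigma},z^{\sigma'})$.
\item In phase 4, the two points follow the solutions fixed above.
\end{enumerate}
Throughout the stage, the coordinates in each block $j \geq k$ are bounded by $n_j^2 \delta_j$, those in blocks $j<k$ vanish, and the coordinate $0$ is bounded by $4n_k\delta_k \leq n_k^2 \delta_k$. Both curves therefore stay in $\Zcal$. Since $\tau_k \geq \tau_j$ for $j \geq k$, the forcing satisfies \eqref{eq:ForcingBounds}.

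At the end of the stage, the coordinate $0$ of both points vanishes. The difference still equals $\Delta$ on the blocks $j>k$, and is bounded by $\max\{\tau_k\delta_k,2\tau_k a_k\} \leq n_k \delta_k$ on block $k$. By \eqref{eq:Edge}, one of its coordinates in $Y_k$ is at least $\tau_k a_k$. Its norm is thus at least $\delta_{k-1}$ by \eqref{eq:Gain}, which proves the claim.

\paragraph*{Step 4: Two solutions from $\mu^0$.}
For $N \geq 1$ and $\alpha \in Y_{N+1}$, the pair $(0,\tau_{N+1}a_{N+1}\mathbf{1}_{\alpha})$ is $N$-separated by \eqref{eq:Gain}. Applying the claim for $k = N,\dots,1$ gives a forcing $y^N$ and two solutions $z^N,\tilde z^N$ of \eqref{eq:ODE} on $[2^{-N},1]$, with
\begin{equation}
\label{eq:Separated}
\| \tilde z^N(2^{-k}) - z^N(2^{-k}) \|_p \geq \delta_k \qquad \text{for $0 \leq k \leq N$}.
\end{equation}
On $[0,2^{-N}]$, we extend the solutions by constants and the forcing by zero.

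All coordinates of $z^N$ and $\tilde z^N$ are uniformly Lipschitz. Along a diagonal subsequence, each of them converges uniformly, and each coordinate of $y^N$ converges weakly-$*$ in $L^{\infty}$. Denote the limits by $z,\tilde z$ and $y$. By the definition of $\Zcal$, the curves also converge uniformly for $\|\cdot\|_p$. We pass to the limit in the integral form of \eqref{eq:ODE} on each interval $[s,1]$ with $s>0$, using dominated convergence for the term $f$. Hence $z$ and $\tilde z$ solve \eqref{eq:ODE} with the same forcing $y$, and $z(0) = \tilde z(0) = 0$.

The limit forcing vanishes in phases 2 and 4 and, after a change on a null set, satisfies \eqref{eq:ForcingBounds} on each stage $k$. Thus $w(t) := \xi[y(t)]$ belongs to $\Wcal$ and tends to zero in every $C^q$ as $t \to 0$. By Step 1, both $\mu[z(t)]$ and $\mu[\tilde z(t)]$ solve \eqref{eq:Forced} and start from $\mu^0$. By \eqref{eq:Isometry} and \eqref{eq:Separated}, they differ at every time $2^{-k}$. This proves (a).

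Finally, let $v'$ be a saturation law for $V'$. Define $v(t,\mu) := v'(t,\mu,0)$ in phases 2 and 4, and $v(t,\mu) := 0$ in phases 1 and 3. This is a Carathéodory selection of $V_K$. Let $w$ be the field built above for it, and consider the control $u(t) := w(t)_{|K}/\kappa(t)$. In phases 2 and 4, we have $u(t) = 0$. In phases 1 and 3, we have $w(t) \in V'(t,\mu)$ for every $\mu$. In both cases $v'(t,\mu,u(t)) = v(t,\mu) + w(t)$ on $K$, and (b) follows from (a).
\end{proof}

\begin{rmk}[Scope of the counterexample]
\label{rmk:Scope}
No Carathéodory selection of $V_K$ satisfies a condition of the form
\begin{equation*}
\|v(t,\mu) - v(t,\nu)\|_{L^q(\mu)} \leq \vartheta(t) \, \varpi(W_q(\mu,\nu)),
\end{equation*}
with $q \in [1,+\infty)$, $\vartheta \in L^1$ and $\varpi$ an Osgood modulus, since the argument of Theorem \ref{thm:WellPosed}-(a) and Osgood's lemma would give robust uniqueness. On the other hand, our proof does use the external field in (a) and the saturation property in (b). For $p>2$, we do not know whether some selection always has unique solutions when $w=0$, nor whether a well-posed parametrisation always exists once it is allowed to alter admissible velocities.
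\end{rmk}


\section{Application to a Mean-Field Optimal Control Problem}
\label{section:Application}

Let $V$ satisfy \DI{p} with $p \leq 2$. Fix $r>0$ and a ball $K = B(0,R)$ with $R \geq R_r(T)$, and let $\varphi : \Pcal(K) \to \R$ be Lipschitz for $W_2$. For $\mu^0 \in \Pcal(B(0,r))$, we consider the Mayer problem
\begin{equation*}
\Vcal(\mu^0) := \inf \Big\{ \varphi(\mu(T)) ~\text{s.t.}~ \mu(\cdot) \text{ solves \eqref{eq:Inc} and } \mu(0) = \mu^0 \Big\}.
\end{equation*}
An optimal velocity field cannot simply be applied to a finite population. The empirical measure differs from the mean-field state, so the field may no longer be admissible. The saturation law $v$ of Theorem \ref{thm:Param} turns it into a feedback which is admissible in every state and does not depend on the number of agents.

\begin{cor}[Admissible feedbacks for finite populations]
Under these assumptions, $\Vcal(\mu^0)$ is the value of the Mayer problem for the control system \eqref{eq:IntroCS}. Let $u(\cdot)$ be a control whose trajectory $\mu(\cdot)$ from $\mu^0$ satisfies $\varphi(\mu(T)) \leq \Vcal(\mu^0) + \varepsilon$, with $\varepsilon \geq 0$. For every $N \geq 1$ and all initial positions in $B(0,r)$, the closed-loop system
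\begin{equation*}
\dot x_i(t) = v \big( t,\mu_N(t),u(t) \big)(x_i(t)), \qquad \mu_N(t) := \frac1N \sum_{j=1}^N \delta_{x_j(t)},
\end{equation*}
has a unique solution, and $\mu_N(\cdot)$ solves \eqref{eq:Inc}. With $C := \exp(4\|\kappa\|_{L^1})$, one has
\begin{align*}
\sup_{t \in [0,T]} W_2(\mu_N(t),\mu(t)) & \leq C \, W_2(\mu_N(0),\mu^0), \\
\varphi(\mu_N(T)) & \leq \Vcal(\mu_N(0)) + \varepsilon + 2C \, \Lip(\varphi) \, W_2(\mu_N(0),\mu^0).
\end{align*}
\end{cor}

\begin{proof}
The first assertion is a consequence of Theorem \ref{thm:WellPosed}-(b). The same theorem gives a unique solution of \eqref{eq:IntroCS} from $\mu_N(0)$. It is transported by a Lipschitz field, whose characteristics form the unique solution of the closed-loop system.

Since $u(\cdot)$ need not be admissible along $\mu(\cdot)$, we use in the statement its canonical representative
\begin{equation}
\label{eq:Canonical}
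u(t) = v(t,\mu(t),u(t))/\kappa(t).
\end{equation}
More precisely, the two estimates are asserted for controls satisfying \eqref{eq:Canonical}, that is, such that $\kappa(t)u(t) \in V_K(t,\mu(t))$. Every trajectory is generated by such a control, by the proof of Theorem \ref{thm:WellPosed}-(b). For the other controls, we only claim the almost Lipschitz bound \eqref{eq:Stability}.

Let $\nu(\cdot)$ be the solution of \eqref{eq:IntroCS} with this control, starting from any $\nu^0 \in \Pcal(B(0,r))$. By \eqref{eq:Calm} and $(iv)$,
\begin{equation*}
\| v(t,\nu(t),u(t)) - \kappa(t)u(t) \|_{\nu(t)} \leq 3 \kappa(t) W_2(\mu(t),\nu(t)).
\end{equation*}
The quantity $e(t)$ from the proof of Theorem \ref{thm:WellPosed} then satisfies $e(t) \leq e(0) + 4\int_0^t \kappa(s) e(s) \dd s$, and the first estimate follows. This argument applies to every trajectory $\mu(\cdot)$, so $\Vcal$ is Lipschitz on $\Pcal(B(0,r))$ with constant $C \, \Lip(\varphi)$. Combining these two facts gives the second estimate.
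\end{proof}

\begin{rmk}[Choice of the control]
We stress the restriction made in the proof: the two displayed estimates of the corollary require $u(\cdot)$ to be normalised by \eqref{eq:Canonical}. This amounts to taking the velocity field of $\mu(\cdot)$, divided by $\kappa$, as the control, and it changes neither the trajectory nor its cost.
\end{rmk}


\appendix
\setcounter{equation}{0} \renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Proposition \ref{prop:Selection}}
\label{appendix:Selection}

Following Ball \cite{Ball}, we reduce the statement in Step 1 to an energy estimate on a weighted graph. In Step 2, we bound the mean displacement of the associated Markov chain. In Step 3, we use this bound to control a penalised energy as the penalty grows.

\begin{proof}[Proof (of Proposition \ref{prop:Selection})]
The product of the sets $F(x)$ is compact, and each required inequality defines a closed subset of it. We may therefore assume that $\Scal = \{x_1,\dots,x_n\}$ is finite, with $n \geq 2$. We write $F_i := F(x_i)$ and $d_{ij} := |x_i-x_j|$.

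\paragraph*{Step 1: Duality.}
It suffices to show that, for all symmetric weights with $w_{ij} > 0$ for $i \neq j$ and $w_{ii}=0$, some selection $f = (f_i)$ satisfies
\begin{equation}
\label{eq:Energy}
\sum_{i,j} w_{ij} |f_i-f_j|^2 \leq 20 \sum_{i,j} w_{ij} \, \omega(d_{ij})^2.
\end{equation}
Indeed, consider the set of arrays $(s_{ij})_{i<j}$ such that $s_{ij} \geq |f_i-f_j|^2 - 20 \, \omega(d_{ij})^2$ for some selection $f$ and all $i<j$. This set is closed, convex and stable under adding non-negative arrays. If it did not contain $0$, strict separation would give non-negative weights for which \eqref{eq:Energy} fails by a fixed margin for every selection. As the sets $F_i$ are bounded, the same would hold for nearby positive weights. So the set contains $0$, which gives the result since $\sqrt{20} \leq 5$.

\paragraph*{Step 2: A resolvent estimate.}
Fix such weights and set
\begin{equation*}
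\pi_i := \sum_j w_{ij} d_{ij}^2, \qquad (Af)_i := \frac{1}{\pi_i} \sum_j w_{ij}(f_i-f_j), \qquad \langle f,g \rangle_{\pi} := \sum_i \pi_i \langle f_i,g_i \rangle.
\end{equation*}
These expressions make sense for scalar and for Hilbert-valued arrays. The operator $A$ is self-adjoint, and
\begin{equation*}
\Ecal(f) := \langle Af,f \rangle_{\pi} = \frac12 \sum_{i,j} w_{ij}|f_i-f_j|^2.
\end{equation*}
Since $-A$ generates a Markov chain, $R_{\lambda} := \lambda(\lambda+A)^{-1} = \int_0^{\infty} \lambda e^{-\lambda s} e^{-sA} \dd s$ is a self-adjoint stochastic matrix for each $\lambda>0$. Such matrices are contractions for $\|\cdot\|_{\pi}$. For a stochastic matrix $P$, let $D(P)_i := \sum_j P_{ij} d_{ij}$. We claim that
\begin{equation}
\label{eq:Resolvent}
\lambda \, \|D(R_{\lambda})\|_{\pi}^2 \leq 3 \sum_{i,j} w_{ij} \min \big\{ d_{ij}^2, 1/\lambda \big\}.
\end{equation}

Write $w = w^s + w^l$, where $w^s$ keeps the short edges, with $d_{ij}^2 \leq 1/\lambda$, and $w^l$ keeps the long ones. Split $A = A^s + A^l$ accordingly, with the same $\pi$. Since $\sum_j w^l_{ij} \leq \lambda \pi_i$, the matrix $Q := I - A^l/\lambda$ is stochastic and self-adjoint. So is $S := 2\lambda(2\lambda+A^s)^{-1}$. From $\lambda + A = 2\lambda + A^s - \lambda Q$, we obtain
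\begin{equation*}
R_{\lambda} = \tfrac12 S + \tfrac12 S Q R_{\lambda}.
\end{equation*}
The triangle inequality gives $D(PP') \leq D(P) + P D(P')$ coordinatewise. Hence
\begin{equation*}
D(R_{\lambda}) \leq D(S) + \tfrac12 S D(Q) + \tfrac12 S Q D(R_{\lambda}),
\end{equation*}
and taking norms yields
\begin{equation}
\label{eq:Split}
\|D(R_{\lambda})\|_{\pi} \leq 2 \|D(S)\|_{\pi} + \|D(Q)\|_{\pi}.
\end{equation}

For the first term, we use that the points $x = (x_i)$ lie in a Hilbert space. By Jensen's inequality and the spectral bound $I - S \leq A^s/(2\lambda)$,
\begin{equation*}
\|D(S)\|_{\pi}^2 \leq \sum_{i,j} \pi_i S_{ij} d_{ij}^2 = 2 \langle (I-S)x,x \rangle_{\pi} \leq \frac{1}{2\lambda} \sum_{i,j} w^s_{ij} d_{ij}^2.
\end{equation*}
For the second, the Cauchy-Schwarz inequality and the definition of $\pi_i$ give
\begin{equation*}
\|D(Q)\|_{\pi}^2 = \frac{1}{\lambda^2} \sum_i \frac{1}{\pi_i} \Big( \sum_j w^l_{ij} d_{ij} \Big)^2 \leq \frac{1}{\lambda^2} \sum_{i,j} w^l_{ij}.
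\end{equation*}
Inserting both bounds in \eqref{eq:Split} and using $(\sqrt{2\alpha}+\sqrt{\beta})^2 \leq 3(\alpha+\beta)$ proves \eqref{eq:Resolvent}.

\paragraph*{Step 3: Penalisation.}
For $f \in H^n$, let $\Psi(f) := \sum_i \pi_i \, \dist(f_i,F_i)^2$, and set $J(\lambda) := \min_f \{ \Ecal(f) + \lambda \Psi(f) \}$. The functional is convex, continuous and coercive, so it has a minimiser $f^{\lambda}$. Let $g^{\lambda}_i$ be the projection of $f_i^{\lambda}$ onto $F_i$. The Euler equation is $Af^{\lambda} + \lambda(f^{\lambda} - g^{\lambda}) = 0$, that is, $f^{\lambda} = R_{\lambda} g^{\lambda}$. By the convexity of $F_i$ and the Lipschitz continuity of $F$,
\begin{equation*}
\dist(f_i^{\lambda},F_i) \leq \sum_j (R_{\lambda})_{ij} \, \dist(g_j^{\lambda},F_i) \leq D(R_{\lambda})_i.
\end{equation*}
Using $f^{\lambda}$ as a competitor for $J(2\lambda)$ and applying \eqref{eq:Resolvent}, we find
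\begin{equation*}
J(2\lambda) - J(\lambda) \leq \lambda \Psi(f^{\lambda}) \leq 3 \sum_{i,j} w_{ij} \min \big\{ d_{ij}^2, 1/\lambda \big\}.
\end{equation*}
A constant array with value in $F_1$ shows that $J(1) \leq \sum_i \pi_i = \sum_{i,j} w_{ij} d_{ij}^2$, because $\Scal$ has diameter at most $1$. Moreover, for $s \in (0,1]$,
\begin{equation*}
\sum_{k \geq 0} \min\{s^2,2^{-k}\} \leq s^2 \big( 3 + 2\log_2(1/s) \big) \leq 3 \, \omega(s)^2.
\end{equation*}
Summing over dyadic values of $\lambda$, we conclude that $J(2^k) \leq 10 \sum_{i,j} w_{ij} \, \omega(d_{ij})^2$ for every $k$.

In particular, $\Psi(f^{2^k}) \to 0$. By compactness, a subsequence of $(g^{2^k})$ converges to a selection $f$, and the same subsequence of $(f^{2^k})$ has the same limit. Therefore $\Ecal(f) \leq 10 \sum_{i,j} w_{ij} \, \omega(d_{ij})^2$, which is \eqref{eq:Energy}.
\end{proof}


\end{document}
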